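# MULTIPLIER RULES FOR INTERVAL-LIPSCHITZ PROGRAMS IN BANACH LATTICES UNDER POINTWISE CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A Lipschitz function on a Banach space is minimized subject to $x\in A$ and $g(x)\in B$, with $A$ and $B$ closed and convex. The mapping $g$ is interval-Lipschitz, with a continuous sublinear bound $p$ and a uniformly small remainder. Its range space $V$ and the dual $V^*$ are Banach lattices with order continuous norms, and the constraint is an inequality on the nondiscrete part of $V$. If each linear operator dominated by $p$, taken separately, satisfies Robinson's condition, then the constraints are metrically regular and Kuhn-Tucker multipliers exist. If each satisfies only a closed range condition, Fritz John multipliers exist. No uniform surjectivity, norm compactness or calmness is assumed. Among order complete Banach lattices, the assumptions on $V$ are necessary for pure inequality and for pure equality constraints. For equations the rule holds in $c_0$ and in $\ell^r$, $1<r<\infty$, and fails in $\ell^1$.

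**KEY WORDS AND PHRASES.** Interval-Lipschitz Mapping, Constraint Qualification, Metric Regularity, Banach Lattice.

**2020 AMS SUBJECT CLASSIFICATION CODE.** Primary: 49K27. Secondary: 49J52, 46B42, 90C48.

## 1. INTRODUCTION.

This paper derives multiplier rules for nonsmooth programs from hypotheses that are tested on one linearization at a time. The program is

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in S:=\{x\in A: g(x)\in B\}, \tag{P}$$

where $X\supseteq A$ is a Banach space and $g$ maps $X$ into an order complete vector lattice $V\supseteq B$.

Reiland [1] introduced interval-Lipschitz mappings and their subdifferential $\partial g(\bar x)$, a convex set of linear operators. Let $P$ be the closed convex hull of the contingent cone of $B$ at $g(\bar x)$, and let $G\subseteq X$ be a closed convex cone. His Kuhn-Tucker theorem [1, Theorem 2] asserts that, at a local minimum,

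$$0\in\partial f(\bar x)+\mu\,\partial g(\bar x)+G^\circ\quad\text{for some }\mu\in P^\circ. \tag{1.1}$$

It assumes that the cone $H^*=\{\mu T:\mu\in P^\circ,\ T\in\partial g(\bar x)\}$ is closed. With $J=\bigcap_T T^{-1}(P)$, it also assumes that $G^\circ+J^\circ$ is closed and that $G\cap J$ is the Clarke tangent cone of $S$. These conditions involve all the operators at once, and the last requires knowledge of $S$. The proof also uses convexity of $H^*$, which can fail for a nonsmooth equation and cannot be omitted (Example 3).

For smooth constraints, the condition of Robinson [2] and Zowe and Kurcyusz [3] on the derivative is enough. For nonsmooth equations in finite dimensions it is enough that each generalized Jacobian be surjective (Clarke [4]), since compactness makes the surjectivity uniform.

In infinite dimensions, the results known to us assume some form of uniformity or compactness. The open mapping theorems of Ioffe [5], Páles [6], Cibulka and Fabian [7], Cibulka, Fabian and Ioffe [8], and Jaramillo, Lajara and Madiedo [9] use a common surjection constant for the approximating family. The multiplier rules of Ioffe [10] and Mordukhovich [11], and the recent directional rules of Mao and Ye [12], assume a regularity, finite codimension or normal compactness property of the nonlinear system. We show that for order subdifferentials the uniformity is automatic in a class of lattices that can be identified exactly.

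The key is that an order subdifferential is stable under mixing by band projections, a fact familiar from Kusraev and Kutateladze [13]. We make approximate multipliers almost disjoint by the method of Kadec and Pełczyński [14] (see also [15]), and then assemble a single operator from the corresponding ones. Lindner and Seidel [16] proved a pointwise-to-uniform principle of a similar spirit for limit operators.

Section 2 describes the mappings, which have a sublinear bound $p$ with uniformly small remainder. In the main results of Sections 3 and 4, $V$ and $V^*$ have order continuous norms, and the constraint is an inequality outside a discrete band. Theorem 1 turns a condition on each operator in $\partial p$ into a uniform estimate. Theorem 2 concerns metric regularity. Theorem 3, the main result, yields (1.1) for Lipschitz $f$ and closed convex $A$ and $B$ as soon as each operator in $\partial p$ satisfies Robinson's condition. It also gives Fritz John rules under weaker conditions and covers nonconvex sets through uniform tangent sets. Section 5 proves that the assumptions on $V$ are necessary for pure equality and pure inequality constraints.

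None of the three hypotheses of [1] is used, nor is convexity of $H^*$. Our setting does not contain that of [1], however, since we require a Banach lattice, a Lipschitz objective and a uniform remainder.

## 2. INTERVAL-LIPSCHITZ MAPPINGS WITH STRICT BOUNDS.

Throughout, $X$ is a real Banach space and $V$ is an order complete Banach lattice. Standard facts about lattices are taken from [17, 18]. The polar of a set $M$ is $M^\circ=\{x^*:x^*\le0\text{ on }M\}$, and $d_M$ is the distance to $M$. For a real Lipschitz function, $\partial f$ is Clarke's generalized gradient.

For a continuous sublinear mapping $p:X\to V$, put
$$\partial p=\{T:X\to V\text{ linear}: Ty\le p(y)\text{ for all }y\}.$$
Since $Ty\in[-p(-y),p(y)]$, this is a norm bounded set of operators. By the Hahn-Banach-Kantorovich theorem, every point of that interval equals $Ty$ for some $T\in\partial p$.

**DEFINITION 1.** A continuous sublinear mapping $p$ is a *strict bound* for $g:X\to V$ at $\bar x$ if
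$$\|(g(x)-g(z)-p(x-z))^+\|=o(\|x-z\|)\quad\text{as }x,z\to\bar x .$$

Write $\Delta(x,t,y)=t^{-1}[g(x+ty)-g(x)]$. Exchanging $x$ and $z$ in the definition shows that $g$ is Lipschitz near $\bar x$ and that

$$\operatorname{dist}\big(\Delta(x,t,y),[-p(-y),p(y)]\big)\to0\quad(x\to\bar x,\ t\downarrow0), \tag{2.1}$$

uniformly for bounded $y$. Thus $g$ is interval-Lipschitz in the sense of [1], with a uniform remainder.

**EXAMPLE 1.** A strict derivative is a strict bound. A continuous sublinear mapping is its own strict bound. If $|g(x)-g(z)|\le\|x-z\|e$ near $\bar x$, with $e\in V_+$, one may take $p(y)=\|y\|e$. A superposition operator on $L^r$ or $\ell^r$ generated by an $L$-Lipschitz function has the strict bound $L|y|$. Strict bounds add under sums.

The set $\partial p$ need not be norm compact. For $p(y)=|y|$ on $\ell^2$ it consists of all diagonal contractions.

Constraint sets will be approximated by uniform tangent sets, in the manner of Krastanov and Ribarska [19].

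**DEFINITION 2.** A bounded convex set $A_0\ni0$ is a *uniform tangent set* to $A$ at $\bar x\in A$ if
$$\sup_{y\in A_0}t^{-1}d_A(x+ty)\to0\quad\text{as }t\downarrow0\text{ and }x\to\bar x\text{ in }A.$$

**EXAMPLE 2.** If $A$ is convex, then $A_0=\{y\in A-\bar x:\|y\|\le1\}$ qualifies, because $d_A(x+ty)\le t\|x-\bar x\|$ for $x\in A$ and $t\le1$. Here $A_0^\circ$ is the usual normal cone.

## 3. SUBDIFFERENTIALS AND A UNIFORM ESTIMATE.

In this section and the next, $V$ has order continuous norm, $A$ and $B$ are closed, $\bar x\in S$, and $p$ is a strict bound for $g$ at $\bar x$. We fix uniform tangent sets $A_0$ to $A$ at $\bar x$ and $B_0$ to $B$ at $g(\bar x)$.

The derivative $g^\circ(\bar x;y)$ of [1] is an infimum of suprema of difference quotients. The following variant does not require those suprema to exist. Let
$$U(y)=\{v\in V:\|(\Delta(x,t,y)-v)^+\|\to0\text{ as }x\to\bar x,\ t\downarrow0\}.$$

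**PROPOSITION 1.** The set $U(y)$ has a least element $q(y)$. The mapping $q$ is continuous and sublinear, and $\partial q\subseteq\partial p$. Relation (2.1) holds with $q$ in place of $p$, uniformly for $y$ in compact sets. Whenever $g^\circ(\bar x;\cdot)$ is defined, $\partial q\subseteq\partial g(\bar x)$.

**PROOF.** The set $U(y)$ is closed and stable under finite infima. By (2.1), it contains $p(y)$ and is bounded below by $-p(-y)$. Order continuity therefore gives a least element $q(y)\in[-p(-y),p(y)]$.

Positive homogeneity is clear, and subadditivity follows from

$$\Delta(x,t,y+z)=\Delta(x+tz,t,y)+\Delta(x,t,z). \tag{3.1}$$

The bounds on $q$ then make it Lipschitz. The identity $\Delta(x,t,y)=-\Delta(x+ty,t,-y)$ gives (2.1) for $q$ at each $y$. The convergence is uniform on compact sets because the quotients are uniformly Lipschitz in $y$. Finally, each supremum in the definition of $g^\circ(\bar x;y)$ belongs to $U(y)$, so $q(y)\le g^\circ(\bar x;y)$. ∎

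For $V=\mathbb R$, $q$ is Clarke's directional derivative. For $\mu\in V^*$ and an operator $T$, define
$$\Lambda_p(\mu,y)=\mu^+(p(y))+\mu^-(p(-y)),\qquad \kappa(\mu,T)=\sup_{y\in A_0,\ u\in B_0}\mu(u-Ty).$$
The function $\Lambda_p(\mu,\cdot)$ is sublinear. Also $\kappa\ge0$, and $\kappa(\mu,T)=0$ means exactly that $\mu\in B_0^\circ$ and $0\in\mu T+A_0^\circ$.

**PROPOSITION 2.** We have $\Lambda_p(\mu,y)=\max_{T\in\partial p}\mu Ty$ and

$$\min_{T\in\partial p}\kappa(\mu,T)=\sup_{y\in A_0,\ u\in B_0}[\mu(u)-\Lambda_p(\mu,y)]. \tag{3.2}$$

The same statements hold for $q$.

**PROOF.** On $[-p(-y),p(y)]$ we have $\mu\le\Lambda_p(\mu,y)$. Disjoint order continuous functionals have disjoint carriers. Hence, if $\pi$ is the band projection onto the carrier of $\mu^+$, equality holds at $\pi p(y)-(I-\pi)p(-y)$. This point is $Ty$ for some $T\in\partial p$.

Order intervals of $V$ are weakly compact, so $\partial p$ is compact for pointwise weak convergence. The minimax theorem for affine functions now gives (3.2). ∎

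A lattice is *discrete* if it is the band generated by its atoms. Our assumption on the range space is the following.

**(H)** The norms of $V$ and $V^*$ are order continuous, and $V=V_1\oplus V_2$ for complementary bands such that $V_1$ is discrete and $B-(V_2)_+\subseteq B$.

For instance, (H) allows any closed $B$ in $c_0$ or in $\ell^r$, $1<r<\infty$. It allows inequalities in any reflexive Banach lattice, and it allows the two kinds of constraint together.

Let $C=\{\mu\in V^*:\mu\ge0\text{ on }(V_2)_+\}$ and $K=\{\mu\in C:\|\mu\|\le1\}$. For $\mu\in C$ and $e_i\in(V_i)_+$,
$$|\mu|(e_1+e_2)=\max_{v\in[-e_1,e_1]}\mu(v)+\mu(e_2).$$
The interval $[-e_1,e_1]$ is norm compact, since $e_1$ is a norm convergent sum of disjoint atoms. Therefore

$$\mu\mapsto|\mu|,\quad \Lambda_p(\cdot,y),\quad \Lambda_q(\cdot,y)\quad\text{are weak}^*\text{ continuous on }K. \tag{3.3}$$

We use two pointwise qualifications.

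**(R)** For each $T\in\partial p$, the cone generated by $B_0-TA_0$ is $V$.

**(F)** For each $T\in\partial p$, there is a compact set $Q_T\subseteq V$ such that the closure of $B_0-TA_0+Q_T$ has an interior point.

For the sets of Example 2, (R) is Robinson's condition for each $T$. Condition (F) is a finite codimension condition of the kind used in [10, 20]. By Baire's theorem, (R) implies (F). Neither condition asks for any uniformity in $T$.

**THEOREM 1.** Assume (H) and (F). There are $c>0$ and a finite set $Z\subseteq V$ such that
$$c\|\mu\|\le\kappa(\mu,T)+\max_{v\in Z}|\mu(v)|\qquad\text{for all }\mu\in C,\ T\in\partial p .$$

**PROOF.** Otherwise there is a net $(\mu_\alpha,T_\alpha)$ in $C\times\partial p$ with $\|\mu_\alpha\|=1$, $\mu_\alpha\to0$ weak*, and $\kappa(\mu_\alpha,T_\alpha)\to0$. By (3.3), $|\mu_\alpha|\to0$ weak*.

Since $V^*$ has order continuous norm, for each $\nu\in V^*_+$ and $\varepsilon>0$ there is $e\in V_+$ such that $\nu((|v|-e)^+)\le\varepsilon$ whenever $\|v\|\le1$ [17, Theorem 4.19]. It follows that $\||\mu_\alpha|\wedge\nu\|\le|\mu_\alpha|(e)+\varepsilon$, and so $\||\mu_\alpha|\wedge\nu\|\to0$. We can therefore select a sequence $(\mu_k,T_k)_{k\ge1}$ from the net with
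$$\kappa(\mu_k,T_k)\to0,\qquad \||\mu_j|\wedge|\mu_k|\|\le2^{-j-k}\quad(j\ne k).$$

Put
$$d_k=\Big(|\mu_k|-\sum_{j\ne k}|\mu_j|\wedge|\mu_k|\Big)^+ .$$
Then $\||\mu_k|-d_k\|\le2^{-k}$. The $d_k$ are pairwise disjoint, because $d_k\le(|\mu_k|-|\mu_j|)^+$ for $j\neq k$. Hence the band projections $\pi_k$ of $V$ onto their carriers are pairwise disjoint. Since $d_k(I-\pi_k)=0$,

$$\|\mu_k(I-\pi_k)\|\le2^{-k}. \tag{3.4}$$

For every $v$, the series $\sum_k\pi_k|v|$ converges in norm by order continuity. Together with (3.4), this shows that $\mu_k\to0$ weak*.

Fix $T_0\in\partial p$ and define
$$Ty=T_0y+\sum_{k\ge1}\pi_k(T_k-T_0)y .$$
The series converges because $|(T_k-T_0)y|\le p(y)+p(-y)$. Each partial sum, including the term $T_0y$, is at most $p(y)$. Thus $T\in\partial p$. We have $\pi_kT=\pi_kT_k$, so (3.4) gives $\|\mu_kT-\mu_kT_k\|\to0$. As $A_0$ is bounded, $\kappa(\mu_k,T)\to0$.

Apply (F) to this one operator $T$. If the closure of $B_0-TA_0+Q_T$ contains the ball with center $v_0$ and radius $\rho>0$, then
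$$\mu_k(v_0)+\rho\le\kappa(\mu_k,T)+\max_{v\in Q_T}\mu_k(v).$$
A bounded weak* null sequence tends to zero uniformly on compact sets. Letting $k\to\infty$ gives $\rho\le0$, a contradiction. ∎

## 4. OPTIMALITY CONDITIONS.

We begin with a consequence of Fan's minimax inequality [21]. It allows us to work without smooth norms.

**PROPOSITION 3.** Let $D\subseteq V^*$ be nonempty, convex and weak* compact. Let $M$ be a convex subset of a normed space, and let $\Psi:M\to V$ be continuous. Suppose $\mu(\Psi(z))\le\Lambda(\mu,z)$ on $D\times M$, where $\Lambda$ is weak* continuous in $\mu$ and convex in $z$. If $\max_{\mu\in D}\mu(\Psi(z))\ge a$ for every $z\in M$, then some $\mu\in D$ satisfies $\Lambda(\mu,z)\ge a$ for every $z\in M$.

**PROOF.** If not, finitely many open sets $\{\mu:\Lambda(\mu,z_i)<a\}$ cover $D$. Take a subordinate partition of unity $(\beta_i)$ and put $z(\mu)=\sum_i\beta_i(\mu)z_i$. By convexity, $\Lambda(\mu,z(\mu))<a$ for all $\mu$.

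The function $(\mu,\nu)\mapsto(\nu-\mu)(\Psi(z(\mu)))$ is continuous in $\mu$, affine in $\nu$, and zero on the diagonal. Fan's inequality provides $\mu\in D$ for which it is nonpositive for every $\nu\in D$. Then
$$a\le\max_{\nu\in D}\nu(\Psi(z(\mu)))=\mu(\Psi(z(\mu)))\le\Lambda(\mu,z(\mu))<a,$$
which is impossible. ∎

Put $S(w)=\{x\in A:g(x)-w\in B\}$. The constraints are *metrically regular* at $\bar x$ if there is $k>0$ such that
$$d_{S(w)}(x)\le k\,d_B(g(x)-w)$$
for all $x\in A$ near $\bar x$ and all $w$ near $0$.

**THEOREM 2.** Assume (H) and (F). If the constraints are not metrically regular at $\bar x$, then $\kappa(\mu,T)=0$ for some $\mu\ne0$ and some $T\in\partial q$.

**PROOF.** Define $N(v)=\max_{\mu\in K}\mu(v)$. This function is sublinear, satisfies $0\le N(v)\le\|v\|$, and vanishes exactly on $-(V_2)_+$.

*Step 1: approximate minimizers.* Since regularity fails, there are $x_n'\in A$, $w_n\in V$ and $b_n'\in B$ with $\|x_n'-\bar x\|\le n^{-2}$, $\|w_n\|\le n^{-2}$, and
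$$a_n:=\|g(x_n')-w_n-b_n'\|=O(n^{-2}),\qquad na_n<d_{S(w_n)}(x_n').$$
Let $W$ be a closed ball about $\bar x$ on which $g$ is Lipschitz. Ekeland's principle [22] gives a point $(x_n,b_n)$, within $na_n$ of $(x_n',b_n')$ in the sum norm, that minimizes
$$N(g(x)-w_n-b)+n^{-1}(\|x-x_n\|+\|b-b_n\|)$$
over $(A\cap W)\times B$. Then $(x_n,b_n)\to(\bar x,g(\bar x))$ and $x_n\notin S(w_n)$. Because $B-(V_2)_+\subseteq B$, the vector $v_n=g(x_n)-w_n-b_n$ satisfies $N(v_n)>0$.

Choose $t_n>0$ with $t_n/N(v_n)\to0$; in particular $t_n\to0$. Put $\Psi_n(y,u)=\Delta(x_n,t_n,y)-u$. For large $n$ these mappings are continuous and uniformly bounded on $A_0\times B_0$. By Definition 2, the point $(x_n+t_ny,b_n+t_nu)$ is within $o(t_n)$ of $A\times B$, uniformly on $A_0\times B_0$. Minimality therefore gives numbers $\varepsilon_n\to0$ with

$$N(v_n+t_n\Psi_n(y,u))\ge N(v_n)-\varepsilon_nt_n\qquad(y\in A_0,\ u\in B_0). \tag{4.1}$$

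Let $D_n=\{\mu\in K:\mu(v_n)\ge N(v_n)/2\}$. Its elements have norm at least $1/2$, since $\mu(v_n)\le\|\mu\|N(v_n)$ for $\mu\in C$. For large $n$, any $\mu\in K$ attaining the left side of (4.1) belongs to $D_n$ and satisfies $\mu(\Psi_n(y,u))\ge-\varepsilon_n$. Hence

$$\max_{\mu\in D_n}\mu(\Psi_n(y,u))\ge-\varepsilon_n\qquad(y\in A_0,\ u\in B_0). \tag{4.2}$$

*Step 2: approximate multipliers.* Fix a polytope $Y$ with $0\in Y\subseteq A_0$. By (3.1), (2.1) and Proposition 1, there are numbers $\varepsilon_n'\to0$ such that
$$\mu\Big(\Psi_n\big(\tfrac{y+z}2,u\big)\Big)\le\tfrac12\Lambda_p(\mu,y)+\tfrac12\Lambda_q(\mu,z)-\mu(u)+\varepsilon_n'$$
for all $\mu\in K$ and $(y,z,u)\in A_0\times Y\times B_0$.

By (3.3), (4.2) and Proposition 3, there is $\mu_n\in D_n$ for which the right side is always at least $-\varepsilon_n$. Put $\delta_n=\varepsilon_n+\varepsilon_n'$. Setting two of the three variables equal to zero gives
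$$\Lambda_p(\mu_n,y)\ge-2\delta_n,\qquad\Lambda_q(\mu_n,z)\ge-2\delta_n,\qquad\mu_n(u)\le\delta_n .$$
By (3.2), $\min_{T\in\partial p}\kappa(\mu_n,T)\le3\delta_n$. Theorem 1 now yields $\max_{v\in Z}|\mu_n(v)|\ge c/2-3\delta_n$.

*Step 3: passage to the limit.* By (3.3), every weak* cluster point of $(\mu_n)$ lies in the weak* compact set
$$M(Y)=\Big\{\mu\in K\cap B_0^\circ:\ \max_{v\in Z}|\mu(v)|\ge c/2,\ \ \Lambda_q(\mu,z)\ge0\text{ for all }z\in Y\Big\}.$$
The constant $c$ and the set $Z$ do not depend on $Y$. So these nonempty sets decrease along the directed family of polytopes, and they have a common point $\mu$. This point is nonzero, and (3.2) for $q$ gives $T\in\partial q$ with $\kappa(\mu,T)=0$. ∎

**THEOREM 3 (KUHN-TUCKER AND FRITZ JOHN CONDITIONS).** Let $\bar x$ be a local minimum of (P), where $f$ is Lipschitz near $\bar x$ and $g$ has the strict bound $p$ at $\bar x$. Let $A$ and $B$ be closed, with uniform tangent sets $A_0$ and $B_0$, and assume (H). Consider the conditions

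$$0\in\lambda\,\partial f(\bar x)+\mu T+A_0^\circ,\qquad\lambda\ge0,\quad\mu\in B_0^\circ,\quad(\lambda,\mu)\ne(0,0). \tag{4.3}$$

(a) If (F) holds, then (4.3) has a solution with $T\in\partial q$.

(b) If (R) holds, then the constraints are metrically regular at $\bar x$, and (4.3) has a solution with $\lambda=1$ and $T\in\partial q$.

(c) If the cone generated by $B_0-TA_0$ is closed for each $T\in\partial p$, then (4.3) has a solution with $T\in\partial p$.

**PROOF.** (a) Apply Theorem 2 to $\tilde g=(f,g):X\to\mathbb R\times V$, with
$$\tilde B=(-\infty,f(\bar x)]\times B,\qquad\tilde B_0=[-1,0]\times B_0,\qquad\tilde p(y)=(L\|y\|,p(y)),$$
where $L$ is a local Lipschitz constant of $f$. Assumption (H) holds with discrete band $\mathbb R\times V_1$. Condition (F) holds for $(\xi,T)\in\partial\tilde p$ with the compact set $[-R,R]\times Q_T$, for $R$ large. The mapping of Proposition 1 is $\tilde q=(f^\circ(\bar x;\cdot),q)$, so $\partial\tilde q=\partial f(\bar x)\times\partial q$.

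The enlarged system is not metrically regular. Otherwise the choice $x=\bar x$, $w=(-\varepsilon,0)$ would give points of $S$, within $O(\varepsilon)$ of $\bar x$, at which $f\le f(\bar x)-\varepsilon$. The conclusion of Theorem 2 for this system is exactly (4.3).

(b) Under (R), the equality $\kappa(\mu,T)=0$ with $T\in\partial p$ forces $\mu=0$. Since $\partial q\subseteq\partial p$, Theorem 2 gives metric regularity. For the same reason the multiplier $\lambda$ in (a) is positive, and we may divide by it.

(c) If one of the closed convex cones is proper, separation gives $\mu\ne0$ with $\kappa(\mu,T)=0$. This is (4.3) with $\lambda=0$. Otherwise (R) holds and (b) applies. ∎

**REMARK.** For convex $A$ and $B$, take the sets of Example 2 and let $G$ be the tangent cone of $A$ at $\bar x$. Then $A_0^\circ=G^\circ$ and $B_0^\circ=P^\circ$, so (b) and Proposition 1 give (1.1). For $A=X$ and $B=\{0\}$, part (b) asks that each $T\in\partial p$ be onto, and part (c) that each have closed range. These are the hypotheses of the classical smooth rule.

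The same estimate extends Clarke's inverse function theorem.

**COROLLARY.** Let $V$ be discrete, with $V$ and $V^*$ order continuous. If $g$ has the strict bound $p$ at $\bar x$ and every $T\in\partial p$ is bijective, then $\sup_{T\in\partial p}\|T^{-1}\|<\infty$, and $g$ has a Lipschitz local inverse at $\bar x$.

**PROOF.** Take $A=X$ and $B=\{g(\bar x)\}$ with the sets of Example 2, so that $C=V^*$ and $\kappa(\mu,T)=\|\mu T\|$. Suppose $\|\mu_n\|=1$, $T_n\in\partial p$ and $\|\mu_nT_n\|\to0$. By Theorem 1, $(\mu_n)$ has a nonzero weak* cluster point $\mu$. By (3.2) and (3.3), $\mu T=0$ for some $T\in\partial p$, which is impossible. Thus the inverses are uniformly bounded.

The vector $g(x)-g(z)$ lies within $o(\|x-z\|)$ of $\{T(x-z):T\in\partial p\}$. Hence $g$ is bi-Lipschitz near $\bar x$. By Theorem 2 it maps neighborhoods of $\bar x$ onto neighborhoods of $g(\bar x)$. ∎

**EXAMPLE 3.** The hypotheses printed in [1, Theorem 2] do not by themselves imply (1.1). Take $A=G=X=\mathbb R^2$, $B=\{0\}\subseteq\mathbb R$, and $g(x)=\max(x_1,x_2,0)+x_1^2+x_2^2$. Then $S=\{0\}$, and $\partial g(0)$ is the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. Both $J$ and the Clarke tangent cone equal $\{0\}$. The cone $H^*$ is the union of the closed first and third quadrants. All three hypotheses hold, but (1.1) fails for $f(x)=x_1-x_2$.

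**EXAMPLE 4.** In (R) the strict bound cannot be replaced by $g^\circ(\bar x;\cdot)$. Let $c_R(t)$ be the point of $[-R,R]$ nearest to $t$. Define $g:\mathbb R\times\ell^2\to\ell^2$ by $g(s,x)_n=c_{4^{-n}}(x_n)-2^{-n}s$. Then $\partial g(0)$ consists of the single surjection $(s,x)\mapsto(x_n-2^{-n}s)_n$. But $g^{-1}(0)=\{0\}$, and $f(s,x)=s$ admits no multipliers.

**EXAMPLE 5.** Consider the control system $x_{t+1}=F_t(x_t,u_t)$, $t\ge0$, with $x_0$ given. States and controls are finite-dimensional, and trajectories lie in $\ell^r$, $1<r<\infty$. Suppose that, on balls of a fixed radius about an optimal trajectory, the generalized gradients of the $i$th component of $F_t$ lie in uniformly bounded compact convex sets $\Gamma_{t,i}$. The mean value theorem gives a strict bound $p$ such that $\partial p$ consists of the operators
$$(\xi,\eta)\mapsto(\xi_{t+1}-M_t(\xi_t,\eta_t))_{t\ge0},\qquad\xi_0=0,$$
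where the $i$th row of $M_t$ lies in $\Gamma_{t,i}$.

Suppose each of these linear systems is solvable in $\ell^r$ for every forcing term in $\ell^r$. For a Lipschitz cost, Theorem 3(b) then gives a costate in $(\ell^r)^*$ with $\lambda=1$. No estimate common to the different sequences $(M_t)$ has to be checked.

## 5. NECESSITY OF THE ASSUMPTIONS ON THE RANGE SPACE.

Let $V$ again be any order complete Banach lattice, and let $B$ be $\{0\}$ or $-V_+$. Call a problem (P) *admissible* if:

- $A=X$, $g(0)=0$, and $g$ has a strict bound $p$ at $0$;
- $B-T(X)=V$ for every $T\in\partial p$;
- $f$ is continuous and convex, and $0$ is a local minimum.

Say that the *pointwise rule* holds for $(V,B)$ if every admissible problem has $\lambda\ge0$ and $\mu\in B^\circ$, not both zero, and $T\in\partial p$, such that $0\in\lambda\partial f(0)+\mu T$. This is weaker than the conclusion of Theorem 3(b).

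**THEOREM 4.** Let $V$ be an order complete Banach lattice.

(a) The pointwise rule holds for $(V,-V_+)$ if and only if $V$ and $V^*$ have order continuous norms.

(b) It holds for $(V,\{0\})$ if and only if $V$ and $V^*$ have order continuous norms and $V$ is discrete.

**PROOF.** Sufficiency follows from Theorem 3. For necessity we construct admissible problems without multipliers. In each of them $g(x)-g(z)\le p(x-z)$ for all $x$ and $z$.

*Step 1: equations, when $V$ is not both discrete and order continuous.* Wnuk [23] proved that a σ-order complete Banach lattice is discrete with order continuous norm if and only if every bounded operator from it into $c_0$ is regular. So there is a weak* null sequence $(\mu_n)_{n\ge0}$ in $V^*$ such that $(|\mu_n|)$ is not weak* null.

After passing to a subsequence, there are $e\in V_+$ and $\theta_n\in[-e,e]$ with $\mu_n(\theta_n)=1$. Let $M\ge1$ bound all the numbers $|\mu_n(\theta_m)|$. Passing to a further subsequence, we may assume $|\mu_{n+1}(\theta_n)|\le1/(4M)$.

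Define $\gamma:\mathbb R\to V$ by $\gamma(2^{-n})=2^{-n}\theta_n$, with affine interpolation. Put $\gamma=0$ on $(-\infty,0]$ and $\gamma=\theta_0$ on $[1,\infty)$. Then $|\gamma(s)-\gamma(s')|\le3|s-s'|e$. For $s\in[2^{-n-1},2^{-n}]$ we have $\gamma(s)=a\theta_n+b\theta_{n+1}$, with $a,b\ge0$ and $a+b=s$. Hence
$$\mu_n(\gamma(s))+2M\mu_{n+1}(\gamma(s))\ge a/2+Mb\ge s/2 .$$
With $c=1/(6+12M)$, one of $\mu_n(\gamma(s))$ and $\mu_{n+1}(\gamma(s))$ is therefore at least $3cs$.

Following a construction of Borwein and Fabian [24], put $h(v)=\sup_n(\mu_n(v)-c2^{-n})^+$. This function is convex and Lipschitz, and $h(\gamma(s))\ge cs$ for $s\le1$. Since $(\mu_n)$ is weak* null, $h(tv)/t\to0$ as $t\downarrow0$, so $\partial h(0)=\{0\}$.

On $X=\mathbb R\times V$ take
$$f(s,v)=h(v)-cs,\qquad g(s,v)=v-\gamma(s),\qquad p(s,v)=v+3|s|e .$$
Every $T\in\partial p$ satisfies $T(0,v)=v$, so the problem is admissible. As $\partial f(0)=\{(-c,0)\}$, the multiplier equation forces $\mu=0$ and then $\lambda=0$.

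*Step 2: equations and inequalities in $\ell^1$.* Let $E=\{(n,m):n\ge1,\ m\ge n+2\}$ and $R_n=2^{-n^2}$. Identify $\ell^1$ with $\ell^1(E)\times\ell^1(\mathbb N)$. Let
$$x=(s,z,y,w)\in X=\mathbb R\times\ell^1(\mathbb N)\times\ell^1(E)\times\ell^1(E),$$
with the sum norm. With $c_R$ as in Example 4, the function $\varphi_m(t)=t-2c_{R_m}(t)$ is $1$-Lipschitz. Define $g$ by
$$g_{nm}(x)=\varphi_m(y_{nm})-w_{nm},$$
$$g_n(x)=4^{-n}z_n-2^{-n}s+\sum_{m\ge n+2}(w_{nm}-y_{nm})+\sum_{l\le n-2}(w_{ln}+y_{ln}).$$
Replacing $\varphi_m(y_{nm})$ by $|y_{nm}|$ gives a strict bound $p$. The elements of $\partial p$ are obtained by replacing it by $\theta_{nm}y_{nm}$, with $\theta\in[-1,1]^E$.

We claim that each of these operators maps $\{s=0\}$ onto $\ell^1$. Solving the rows indexed by $E$ for $w$ leaves an operator in $(z,y)$ with values in $\ell^1(\mathbb N)$. It suffices to show that its adjoint
$$\alpha\in\ell^\infty\mapsto\Big((4^{-n}\alpha_n)_n,\ \big((\theta_{nm}-1)\alpha_n+(\theta_{nm}+1)\alpha_m\big)_{(n,m)\in E}\Big)$$
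is bounded below for the supremum norms.

Suppose unit vectors $\alpha^j$ have images of norm $\delta_j\to0$. Choose $n_j$ with $|\alpha^j_{n_j}|\ge1/2$. For each fixed $n$ we have $\alpha^j_n\to0$, so $n_j\to\infty$. The coordinate $(n,n_j)$ then shows that $\theta_{nn_j}\to-1$ for each fixed $n$. Now fix $i$, and let $j\to\infty$ in coordinate $(n_i,n_j)$ of the image of $\alpha^i$. We obtain $\delta_i\ge2|\alpha^i_{n_i}|\ge1$ for every $i$. This contradiction proves the claim.

Suppose next that $g(x)\le0$ and $R_{n+1}<\|x\|\le R_n$, with $n\ge1$. The rows indexed by $E$ give $w_{nm}-y_{nm}\ge-2R_m$. Since $|y_{ln}|\le R_n$, they also give $w_{ln}+y_{ln}\ge0$. The inequality $g_n(x)\le0$ now implies
$$2^{-n}s\ge-4^{-n}\|x\|-4R_{n+2}\ge-2\cdot4^{-n}\|x\| .$$
Thus $s\ge-\delta(\|x\|)\|x\|$ near $0$, where $\delta$ is bounded, nondecreasing and nonnegative, and $\delta(0+)=0$.

Put $f(x)=s+\int_0^{2\|x\|}\delta(t)\,dt$. This function is continuous and convex, and its derivative at $0$ is $x\mapsto s$. It has a local minimum at $0$ on $\{g\le0\}$, and hence on $\{g=0\}$. Restricting the multiplier equation to $\{s=0\}$ gives $\mu=0$ by the claim, and then $\lambda=0$.

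*Step 3: inequalities in $\ell^\infty$.* Let $\Gamma=\prod_{i\ge1}\{1,\dots,2i\}$ and $X=\mathbb R\times\ell^1(\Gamma)$. For each $i$-element subset $I$ of $\{1,\dots,2i\}$, put $a_{i,I}(x)=\sum_{\gamma:\gamma_i\in I}x_\gamma$. Define
$$g_i(s,x)=p_i(s,x)=\max_I a_{i,I}(x)-s,\qquad f(s,x)=s .$$
If $x$ has at most $i$ nonzero coordinates, then some $a_{i,I}(x)$ is zero. By density, $\sup_ig_i(s,x)\ge-s$ for every $x$. So $g\le0$ implies $s\ge0$. Every $T\in\partial p$ satisfies $T(1,0)=-\mathbf 1$, and the problem is admissible.

The $i$th row of $T(0,\cdot)$ is a convex combination of the $a_{i,I}$. By averaging, some $\gamma_i\in\{1,\dots,2i\}$ belongs to sets $I$ of total weight at least $1/2$. For the resulting $\gamma\in\Gamma$, the unit vector $e_\gamma$ satisfies $T(0,e_\gamma)\ge\frac12\mathbf 1$. A multiplier $\mu\ge0$ would give $0=\mu T(0,e_\gamma)\ge\frac12\mu(\mathbf 1)$. Hence $\mu=0$ and $\lambda=0$.

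*Step 4: transfer to $V$.* If $V^*$ is not order continuous, then $V$ contains a lattice copy of $\ell^1$ that is the range of a positive projection. If the order complete lattice $V$ is not order continuous, the same is true with $\ell^\infty$ (see [18, Sections 2.3 and 2.4]; in this case the projection comes from positive extensions of the coordinate functionals). So there are positive operators $\iota:V_0\to V$ and $\Pi:V\to V_0$ with $\Pi\iota=I$, where $V_0$ is $\ell^1$ or $\ell^\infty$.

Let $(X_0,f_0,g_0,p_0)$ be the corresponding problem from Step 2 or Step 3. On $X=X_0\times\ker\Pi$ put
$$f(x,w)=f_0(x),\qquad g(x,w)=\iota g_0(x)+w,\qquad p(x,w)=\iota p_0(x)+w .$$
Since $\Pi g(x,w)=g_0(x)$, the origin remains a local minimum. Each $T\in\partial p$ satisfies $T(0,w)=w$, and $T_0:=\Pi T(\cdot,0)$ belongs to $\partial p_0$. Hence $T(X)=\Pi^{-1}(T_0X_0)$, and the new problem is admissible.

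Any multiplier $\mu$ vanishes on $\ker\Pi$. Therefore $\mu=\mu_0\Pi$ with $\mu_0=\mu\iota$, and $\mu_0$ is positive if $\mu$ is. Then $(\lambda,\mu_0,T_0)$ would be a multiplier for the original problem, which has none.

Steps 2, 3 and 4 prove necessity in (a). Steps 1, 2 and 4 prove it in (b). ∎

## 6. SUMMARY.

For a Lipschitz objective and a constraint mapping with a strict bound $p$, and under (H), Robinson's condition on each separate operator of $\partial p$ gives metric regularity and Kuhn-Tucker multipliers. A finite codimension or closed range condition on each operator gives Fritz John multipliers. Among order complete Banach lattices, the pointwise rule for inequalities holds exactly when the lattice and its dual have order continuous norms. For equations the lattice must also be discrete.

## REFERENCES

1. REILAND, T. W. "Nonsmooth Analysis and Optimization on Partially Ordered Vector Spaces," *Internat. J. Math. Math. Sci.* 15 (1992) 65-82.
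2. ROBINSON, S. M. "Stability Theory for Systems of Inequalities, Part II: Differentiable Nonlinear Systems," *SIAM J. Numer. Anal.* 13 (1976) 497-513.
3. ZOWE, J. and KURCYUSZ, S. "Regularity and Stability for the Mathematical Programming Problem in Banach Spaces," *Appl. Math. Optim.* 5 (1979) 49-62.
4. CLARKE, F. H. *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).
5. IOFFE, A. D. "Nonsmooth Analysis: Differential Calculus of Nondifferentiable Mappings," *Trans. Amer. Math. Soc.* 266 (1981) 1-56.
6. PÁLES, Z. "Inverse and Implicit Function Theorems for Nonsmooth Maps in Banach Spaces," *J. Math. Anal. Appl.* 209 (1997) 202-220.
7. CIBULKA, R. and FABIAN, M. "A Note on Robinson-Ursescu and Lyusternik-Graves Theorem," *Math. Program.* 139 (2013) 89-101.
8. CIBULKA, R., FABIAN, M. and IOFFE, A. D. "On Primal Regularity Estimates for Single-Valued Mappings," *J. Fixed Point Theory Appl.* 17 (2015) 187-208.
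9. JARAMILLO, J. A., LAJARA, S. and MADIEDO, Ó. "Inversion of Nonsmooth Maps between Banach Spaces," arXiv:1712.00565 (2017).
10. IOFFE, A. D. "Necessary Conditions in Nonsmooth Optimization," *Math. Oper. Res.* 9 (1984) 159-189.
11. MORDUKHOVICH, B. S. *Variational Analysis and Generalized Differentiation I, II*, Springer, Berlin (2006).
12. MAO, W. and YE, J. J. "Directional Optimality Conditions for Optimization Problems in Asplund Spaces," arXiv:2608.26328 (2026).
13. KUSRAEV, A. G. and KUTATELADZE, S. S. *Subdifferentials: Theory and Applications*, Kluwer, Dordrecht (1995).
14. KADEC, M. I. and PEŁCZYŃSKI, A. "Bases, Lacunary Sequences and Complemented Subspaces in the Spaces $L_p$," *Studia Math.* 21 (1962) 161-176.
15. DENG, Y., O'BRIEN, M. and TROITSKY, V. G. "Unbounded Norm Convergence in Banach Lattices," *Positivity* 21 (2017) 963-974.
16. LINDNER, M. and SEIDEL, M. "An Affirmative Answer to a Core Issue on Limit Operators," *J. Funct. Anal.* 267 (2014) 901-917.
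17. ALIPRANTIS, C. D. and BURKINSHAW, O. *Positive Operators*, Springer, Dordrecht (2006).
18. MEYER-NIEBERG, P. *Banach Lattices*, Springer, Berlin (1991).
19. KRASTANOV, M. I. and RIBARSKA, N. K. "Nonseparation of Sets and Optimality Conditions," *SIAM J. Control Optim.* 55 (2017) 1598-1618.
20. LI, X. and YONG, J. *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston (1995).
21. FAN, K. "A Minimax Inequality and Applications," in *Inequalities III*, Academic Press, New York (1972) 103-113.
22. EKELAND, I. "On the Variational Principle," *J. Math. Anal. Appl.* 47 (1974) 324-353.
23. WNUK, W. "A Characterization of Discrete Banach Lattices with Order Continuous Norms," *Proc. Amer. Math. Soc.* 104 (1988) 197-200.
24. BORWEIN, J. M. and FABIAN, M. "On Convex Functions Having Points of Gateaux Differentiability Which Are Not Points of Fréchet Differentiability," *Canad. J. Math.* 45 (1993) 1121-1134.
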